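\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,microtype,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KE}{\mathrm{KE}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\title{Kidney Exchange Requires $\Omega(4^t)$ Operations\\
in Semiring-Generic Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
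\maketitle

\begin{abstract}
Nguyen recently solved Kidney Exchange with target $t$ in deterministic
$O^*(4^{t+o(t)})$ time, using Dynamic Representative Sets with cardinality
budget $2t$. We prove unconditionally that neither the base nor the budget
can be substantially lowered within this method. Our model is a circuit of
sum, product and meet gates, the three operations of the data structure,
that is correct over every finite absorptive semiring. It includes all
$(\min,+)$ circuits for the minimum-cost problem. With cycle cap at least
$t-1$ and $t^8$ recipients, such a circuit needs $\Omega(4^t)$ gates.
Similarly, a polynomial-size recurrence that decides the problem without
testing an arc twice on a run needs budget $2t-O(\log t)$.

In the same circuit model, and on $k^8$ vertices, we show that finding a
shortest directed cycle with at least $k$ vertices has complexity
$4^{k\pm o(k)}$. For both problems, the earlier bounds we know of have
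base $2$, even for $(\min,+)$ circuits.

When chains are allowed, we also determine the optimal base in this model
for every cycle cap up to $2^{o(\sqrt t)}$. It rises from $2$ to $4$
through infinitely many plateaus. For packings with exactly $t$
transplants the optimal base is $2$. The lower bounds concern these models,
not arbitrary algorithms.
\end{abstract}
\noindent\textbf{Keywords:} kidney exchange, representative sets, tropical
circuits, long directed cycles, lower bounds.

\section{Introduction}

In Kidney Exchange we look for vertex-disjoint cycles of length at most
$\ell_c$ and altruist-initiated chains of length at most $\ell_p$ that
together perform at least $t$ transplants. H\'ebert-Johnson et al.\ solved
the problem in randomized $O^*(4^t)$ time \cite{HLSS}. Nguyen \cite{Nguyen}
reached $O^*(4^{t+o(t)})$ deterministically, by evaluating a recurrence of
Tian and Xiao \cite{TX} with Nederlof's Dynamic Representative Sets (DRS)
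\cite{Ned}. Nguyen obtained the same base for the shortest directed cycle
with at least $k$ vertices and for weighted packings with exactly $t$
transplants, and asked for a smaller base or a matching conditional lower
bound.

We determine how far the method itself can go. DRS is formulated over an
arbitrary idempotent semiring and uses three operations: sum, product and
lattice meet. Call a circuit over these operations \emph{generic} if it is
correct in every finite absorptive semiring (Definition~\ref{def:generic}).
For $\ell_c\ge t-1$ and $n\ge t^8$ recipients, we prove that
\begin{equation}
  \text{every generic circuit for Kidney Exchange has }\Omega(4^t)
  \text{ gates.}
\end{equation}
The same bound holds for $N2^K$, where $N$ is the size and $K$ the budget
of any recurrence that uses DRS as a black box and either computes minimum
costs or decides feasibility without testing an arc twice on a run.

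The proof has to overcome two difficulties. The first is the meet gate,
which is $\max$ in the min-plus semiring. It places DRS outside the
standard model of tropical circuits, and a circuit with meets does not
expand into monomials. We recover a decomposition into rectangles by
evaluating the circuit in a finite semiring built from the circuit itself.

The second is that the target is an inequality. The base $4$ comes from
minimal solutions with about $2t$ arcs, but the problem also has solutions
with $t$ arcs. When pieces of two large solutions collide, their union may
still contain a small solution, so a correct circuit need not prevent
collisions. We show that a small circuit must allow one or two collisions
at prescribed places \emph{and no others}. For a long cycle, two suitably
placed collisions leave a chain of three cycles, all too short.

\paragraph{Contributions.}
For large parameters and $n\ge t^8$ (respectively $n\ge k^8$), we prove:
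(i) the $\Omega(4^t)$ bound, and with it the optimality of the budget $2t$
up to $O(\log t)$ among polynomial-size recurrences of the above kind;
(ii) a $4^{k-o(k)}$ bound in the same models for the shortest long
directed cycle;
(iii) generic circuits matching both bounds when the logarithm of the
cycle cap is $o(\sqrt t)$ (respectively $o(\sqrt k)$), and the exact base
for each such cap when chains are allowed; and
(iv) the optimal base $2$ for exactly $t$ transplants with chains allowed,
attained by a simple change to Nguyen's weighted algorithm.
To our knowledge, (i) and (ii) are new already for $(\min,+)$ circuits.

\paragraph{Context and organization.}
The lower bounds do not cover algorithms that use cancellation or branch
on computed values. They also do not cover circuits with meets that are
correct only in one particular semiring, such as arbitrary monotone Boolean
circuits. Section~\ref{sec:related} discusses earlier work, and
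Section~\ref{sec:prelim} defines the models.
Sections~\ref{sec:mix} and~\ref{sec:collisions} develop the lower-bound
method, and Section~\ref{sec:programs} gives the matching constructions.
The theorems are in Sections~\ref{sec:slc} and~\ref{sec:main}.
Appendix~\ref{app:circuit} contains the details of the circuits.

\section{Related Work}
\label{sec:related}

\paragraph{Conditional lower bounds.}
Following the recently reported subexponential algorithms for
bounded-width satisfiability, Koana, Kumabe and Nederlof gave
subexponential algorithms for Hamiltonicity and for Set Cover with small
sets \cite{KKN}. This removes the usual hypotheses for proving that a base
is optimal. Ajaykrishnan et al.\ show that Directed $k$-Path has no
deterministic $2^{k/s(k)}n^{O(1)}$ algorithm, for computable nondecreasing
unbounded $s$, unless $\mathsf{FPT}=\mathsf{W}[1]$ \cite{ELSX}. That result
transfers to Kidney Exchange with one altruist, but it excludes no fixed
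base greater than $1$.

\paragraph{Lower bounds for algorithmic methods.}
Jerrum and Snir proved base-$2$ bounds for tropical circuits solving the
assignment and travelling salesperson problems \cite{JS}; see also
\cite{Jukna}. By restriction, these give base $2$ for our problems. Kluk
and Nederlof prove tropical bounds in terms of pathwidth \cite{KN}, and
Fan, Koutris and Roy study circuits over absorptive semirings, without
meets \cite{FKR}. Koutis and Williams established limits of the
group-algebra method \cite{KW}. The extremal example for Bollob\'as's
set-pair inequality \cite{Bol} shows that representative families of budget
$K$ can need $\binom K{\lfloor K/2\rfloor}$ members. It does not say which
budget a given problem needs.

\paragraph{Techniques.}
Balanced decompositions of monotone circuits are classical
\cite{JS,Jukna}. Our treatment of meets adapts Girard's phase semantics
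\cite{Girard} and Okada's semantic proof of cut elimination \cite{Okada}.
The extremal subfamily in Section~\ref{sec:collisions} refines the usual
passage to a spread subfamily \cite{ALWZ,KZ}. The circuits in
Appendix~\ref{app:circuit} follow Nederlof's blockwise construction
\cite{Ned}. The observation that a $k$-vertex path needs to avoid only the
next $k$ vertices of a long cycle is taken from Fomin et al.\ \cite{FLPS}
and Zehavi \cite{Zehavi}.

\section{Preliminaries}
\label{sec:prelim}

The host digraph has $n$ recipients and $n$ altruists. Its arc set $E$
contains an arc from every vertex to every other recipient. A
\emph{chain} is a path starting at an altruist, and lengths count arcs. A
\emph{feasible packing} consists of vertex-disjoint chains of length at
most $\ell_p$ and cycles of length at most $\ell_c$. All parameters are at
most $n$.

A \emph{problem} is a family $\cM$ of nonempty subsets of $E$, called
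\emph{solutions}. Minimality of a solution refers to inclusion. We consider
three problems:
\begin{itemize}
\item $\KE$ consists of the feasible packings with at least $t$ arcs;
\item $\KE^=$ consists of the feasible packings with exactly $t$ arcs;
\item $\LC$ consists of the simple directed cycles with length in
$[k,\ell]$.
\end{itemize}

\subsection{Generic circuits}

A commutative semiring $(\mathbb S,\oplus,\otimes,\zero,\one)$ is
\emph{absorptive} if $\one\oplus a=\one$ for all $a$. Addition is then
idempotent. Writing $a\le b$ for $a\oplus b=b$ defines a partial order with
least element $\zero$ and greatest element $\one$, and both operations are
monotone. If $\mathbb S$ is finite, any two elements have a greatest lower
bound $a\wedge b$. Nederlof uses the reverse order and calls this operation
$\mathrm{lcu}$. Put
\begin{equation}
  F_{\cM}(x):=\bigoplus_{M\in\cM}\ \bigotimes_{e\in M}x_e.
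\end{equation}
Over the Boolean semiring, $F_{\KE}$ is the decision problem. Over the
min-plus semiring, which can be made finite by capping, $F_{\cM}$ is the
minimum cost of a solution and $\wedge$ is $\max$. In particular, take
$\ell=n$, give cost $1$ to the arcs of a digraph $G$, and give cost
$\infty$ to all other arcs. Then $F_{\LC}$ is the shortest-long-cycle value
$\lambda_k(G)$ of \cite{Nguyen}.

\begin{definition}[Generic circuit]
\label{def:generic}
A \emph{generic circuit} for $\cM$ has inputs $\zero$, $\one$ and $x_e$
$(e\in E)$, has binary gates $\oplus,\otimes,\wedge$, and outputs
$F_{\cM}(x)$ for every assignment in every finite absorptive semiring. The
least number of gates is denoted by $\gen(\cM)$.
\end{definition}

Every constant-free $(\min,+)$ circuit that computes the minimum cost of a
solution for all costs in $\mathbb N\cup\{\infty\}$ is generic. This is a
standard observation (cf.\ \cite{Jukna,FKR}). Expand the circuit into
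monomials. Cost $0$ on the variables of a monomial and $\infty$ elsewhere
shows that these variables contain a solution. Cost $1$ on a minimal
solution $M$ and $\infty$ elsewhere then shows that
$\bigotimes_{e\in M}x_e$ is one of the monomials. These monomials absorb
all the others.

\subsection{Recurrences with a budget}

The second model describes black-box use of DRS through union, element
insertion and a final query.

\begin{definition}[Recurrence]
A \emph{recurrence} is an acyclic network of \emph{transitions} with a
source and a sink. Each transition tests at most one arc of $E$ and inserts
a set of tokens from an arbitrary universe. The recurrence has
\emph{budget} $K$ if each source--sink path makes at most $K$ token
insertions. Such a path is a \emph{run} if it inserts no token twice. The
recurrence \emph{represents} $\cM$ if
\begin{enumerate}
\item[(a)] the arcs tested on every run contain a solution, and
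\item[(b)] for each minimal solution, some run tests exactly its arcs,
each once.
\end{enumerate}
\end{definition}

By the argument above, a recurrence represents $\cM$ if, for all costs, its
cheapest run has the cost of a cheapest solution. It also represents $\cM$
if it decides correctly whether a subgraph contains a solution and no run
tests an arc twice. For caps below $t$, the recurrence of
\cite{TX,Nguyen} has polynomial size and budget $2t$, and it represents
$\KE$.

Let $\mu(\cM)$ be the minimum of $\gen(\cM)$ and of all numbers $N2^K$ such
that a recurrence with $N$ transitions and budget $K$ represents $\cM$. We
prove lower bounds on $\mu$ and upper bounds on $\gen$.

\section{Mixable Families}
\label{sec:mix}

Let $P$ be a digraph with $r\ge2$ arcs. Let $\Omega$ be a set of injective
maps from $V(P)$ to the host such that $f(E(P))$ is a minimal solution of
$\cM$ for every $f\in\Omega$.

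\begin{definition}[Mixable family]
A coloring $\chi$ of $E(P)$ with classes $E_1,E_2,E_3$ is \emph{balanced}
if each class has at most $r/2$ arcs. A family $\cF\subseteq\Omega$ is
\emph{$\chi$-mixable} if
\begin{equation}
  f(E_a)\cup g\bigl(E(P)\setminus E_a\bigr)
  \label{eq:mix}
\end{equation}
contains a solution for all $f,g\in\cF$ and every color $a$.
\end{definition}

\begin{lemma}[Decomposition]
\label{lem:decomp}
Suppose that, for each balanced $\chi$, every $\chi$-mixable family has at
most $\beta_\chi$ members. Then
$\mu(\cM)\ge|\Omega|/\sum_\chi\beta_\chi$.
\end{lemma}

\begin{proof}[Proof for recurrences]
For each $f\in\Omega$, fix a run that tests exactly the arcs of $f(E(P))$,
each once. Let $z$ be the transition testing the $\lceil r/2\rceil$-th of
them. Color the arcs of $P$ with $1$, $2$ or $3$ according as their images
are tested before, at or after $z$. This coloring is balanced.

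Declare each token left or right, independently and uniformly. Keep $f$ if
its run inserts only left tokens before $z$ and only right tokens after
$z$. Some outcome keeps at least $2^{-K}|\Omega|$ maps. If two kept maps
have the same $z$, we may follow the run of either one up to $z$ and the
run of the other afterwards, and the result is a run. Hence the kept maps
with given $z$ and $\chi$ form a $\chi$-mixable family. (For $a=2$, note
that $f(E_2)=g(E_2)$.) Thus $2^{-K}|\Omega|\le N\sum_\chi\beta_\chi$.
\end{proof}

\begin{proof}[Proof for generic circuits]
A \emph{node} is an input or a gate. We use correctness in two semirings.

\emph{Step 1: accepted sets.}
The upward-closed families of subsets of $E$ form a finite absorptive
semiring. Sum is union, meet is intersection, and the product of two
families consists of all disjoint unions of a member of each. Assign to
$x_e$ the family of sets containing $e$, and say that a node \emph{accepts}
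the members of its value. By correctness, the output accepts every
solution.

\emph{Step 2: safe configurations.}
A \emph{configuration} is a finite multiset of nodes, written additively.
The \emph{safe} configurations are generated by four rules.
\begin{enumerate}
\item[(S0)] A configuration is safe if it contains $\zero$, or contains
$x_e$ for every arc $e$ of some solution.
\item[(S1)] If $z=z_1\oplus z_2$ and both $\Gamma+z_1$ and $\Gamma+z_2$ are
safe, then $\Gamma+z$ is safe.
\item[(S2)] If $z=z_1\wedge z_2$ and at least one of $\Gamma+z_1$ and
$\Gamma+z_2$ is safe, then $\Gamma+z$ is safe.
\item[(S3)] If $z=z_1\otimes z_2$ and $\Gamma+z_1+z_2$ is safe, then
$\Gamma+z$ is safe.
\end{enumerate}
We claim that the output node alone is a safe configuration. For a set $X$
of configurations, let
\begin{equation}
  X^\perp:=\{\Gamma':\ \Gamma+\Gamma'\text{ is safe for all }\Gamma\in X\}.
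\end{equation}
Adding nodes preserves safety, by induction on derivations. By Dickson's
lemma there are finitely many minimal safe configurations, so safety
depends only on the multiplicities truncated at some constant. The same
then holds for membership in each $X^\perp$, and only finitely many sets
$X^\perp$ occur.

The sets of configurations form a commutative semiring under union and
elementwise addition. The relation $X^\perp=Y^\perp$ is a congruence,
because
\[
  (X\cup Y)^\perp=X^\perp\cap Y^\perp,
  \qquad
  (X+Y)^\perp=\{\Gamma':\ \Gamma'+Y\subseteq X^\perp\}.
\]
In the finite quotient, $[X]\le[Y]$ means $Y^\perp\subseteq X^\perp$. The
unit corresponds to the set of safe configurations, which lies in every
$X^\perp$, so the quotient is absorptive. Also, $[X]=\zero$ exactly when
all members of $X$ are safe.

Write $[z]$ for the class of the single configuration $z$, and assign
$[x_e]$ to $x_e$. Rules (S1)--(S3) say, respectively,
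\[
  [z]\le[z_1]\oplus[z_2],\qquad
  [z]\le[z_1]\wedge[z_2],\qquad
  [z]\le[z_1]\otimes[z_2].
\]
The input $\zero$ has class $\zero$ by (S0), and $\one$ is the greatest
element. By induction, $[z]$ is at most the value of $z$ for every node.
By (S0), every monomial of $F_{\cM}$ evaluates to $\zero$. The output
therefore has value $\zero$ and class $\zero$, which proves the claim.

\emph{Step 3: tracing a derivation.}
Suppose that each member of a safe configuration carries an arc set that it
accepts. We can undo the last rule of a derivation while keeping this
property. For (S1), pass the set to a child that accepts it. For (S2), both
children accept it, and we use the child that the derivation uses. For
(S3), split the set into two disjoint sets accepted by the children.
Eventually we reach (S0). The input $\zero$ accepts nothing, and $x_e$
accepts only sets containing $e$. Consequently,
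\begin{equation}
  \text{the union of the carried sets contains a solution.}
  \label{eq:sound}
\end{equation}

Start this process with the output carrying $f(E(P))$, where $f\in\Omega$.
The carried sets always partition $f(E(P))$. By minimality, at the end each
of its arcs $e$ is carried by a copy of $x_e$, so each set has at most one
arc. At some step, therefore, a product gate $z=z_1\otimes z_2$ splits a
set of more than $r/2$ arcs into two sets of at most $r/2$ arcs. Write
these sets as $f(E_1)$ and $f(E_2)$, and the remaining arcs as $f(E_3)$.
This defines a balanced coloring. After the step, the safe configuration
has the form $\Gamma_f+z_1+z_2$, and the members of $\Gamma_f$ together
carry $f(E_3)$.

Let $f$ and $g$ yield the same gate $z$ and coloring $\chi$. For
$a\in\{1,2\}$, apply \eqref{eq:sound} to $\Gamma_g+z_1+z_2$ with $g(E_a)$
replaced by $f(E_a)$. For $a=3$, apply it to $\Gamma_f+z_1+z_2$ with
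$z_1,z_2$ carrying $g(E_1),g(E_2)$. In each case \eqref{eq:mix} contains a
solution. Thus each gate accounts for at most $\sum_\chi\beta_\chi$ maps.
\end{proof}

\section{Prescribed Collisions}
\label{sec:collisions}

In this section $\cM$ is $\KE$ or $\LC$, and $P$ is a minimal solution
consisting of $q$ cycles with $r$ arcs in total. We call its vertices
\emph{positions}. Given a coloring $\chi$, a position is a \emph{seam} if
its two arcs have different colors. Every other position takes the color of
its arcs. If $\chi$ is balanced, at most $r/2$ positions have any one
color. Let $b(\chi)$ be the number of seams.

The next proposition says that a small circuit or recurrence tolerates many
identifications of positions.

\begin{proposition}[Prescribed collisions]
\label{prop:collisions}
Let $n>864r^7$, $1/r\le\gamma\le1$ and $\Delta\ge0$, and put
$\Lambda:=\gamma^{-1}\ln(24r/\gamma)$. Suppose that
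\begin{equation}
  \mu(\cM)<2^{r-1}\,3^{-q}\,e^{-2-\gamma r-2\Delta}.
  \label{eq:small}
\end{equation}
Then there are a balanced coloring and a set $Z$ of more than
$(r/2+\Delta)n$ pairs $(i,v)$, with $i$ a colored position and $v$ a
recipient, that have the following properties.
\begin{enumerate}
\item[(Z1)] For each $(i,v)\in Z$, all but at most $\Lambda n$ pairs of $Z$
are designated as its \emph{partners}. A partner $(i',w)$ has $i'\ne i$ and
$w\ne v$.
\item[(Z2)] If $(i,v),(j,v)\in Z$ and $i,j$ have different colors, then
identifying $i$ with $j$ in $P$ gives a digraph containing a copy of a
solution.
\item[(Z3)] Let $(i',w)$ be a partner of $(i,v)$, and let $(j',w)$ be a
partner of $(j,v)$. If $i,i'$ have one color and $j,j'$ another, then
identifying $i$ with $j$ and $i'$ with $j'$ gives a digraph containing a
copy of a solution.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Omega$ consist of all injective maps from positions to recipients.
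Then $|\Omega|\ge n^r/2$. A coloring is determined by the color of one arc
on each cycle and one of two possible changes at each seam. Hence
\[
  \sum_\chi r^{-b(\chi)}\le3^q(1+2/r)^r\le3^qe^2.
\]
By Lemma~\ref{lem:decomp} and \eqref{eq:small}, some balanced $\chi$ has a
$\chi$-mixable family $\cF$ with
\begin{equation}
  |\cF|>(n/2)^r\,e^{\gamma r+2\Delta}\,r^{-b(\chi)}.
  \label{eq:large}
\end{equation}

\paragraph{An extremal subfamily.}
Put $R:=6r$. Consider a nonempty $\cG\subseteq\cF$ and a set $I$ of
positions on which all members of $\cG$ agree. Define
\begin{equation}
\begin{aligned}
  Z(\cG,I)&:=\{(i,f(i)):\ f\in\cG,\ i\notin I\},\\
  \Psi(\cG,I)&:=|\cG|\,(n/R)^{|I|}\,e^{-\gamma|Z(\cG,I)|/n}.
\end{aligned}
\end{equation}
Fix $(\cG,I)$ maximizing $\Psi$, and let $Z:=Z(\cG,I)$. Positions outside
$I$ are \emph{free}. Probabilities refer to a uniform $f\in\cG$, and we
regard maps as sets of pairs. Maximality has three consequences.

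First, if $\varphi$ assigns values to $d$ free positions, then
\begin{equation}
  \Pr[\varphi\subseteq f]\le(R/n)^d.
  \label{eq:spread}
\end{equation}
Otherwise, keeping only the extensions of $\varphi$ and adding its
positions to $I$ would increase $\Psi$, since $Z$ cannot grow.

Second, let $(i,v)\in Z$ and $p:=\Pr[f(i)=v]$. By \eqref{eq:spread},
$p<1$. Deleting the maps with $f(i)=v$ removes at least one pair from $Z$.
Thus $(1-p)e^{\gamma/n}\le1$, and
\begin{equation}
  \Pr[f(i)=v]\ge\frac{\gamma}{2n}.
  \label{eq:popular}
\end{equation}

Third, call $(i',w)\in Z$ a partner of $(i,v)$ if $i'\ne i$ and
\begin{equation}
  \Pr[f(i')=w\mid f(i)=v]\ge\frac1{2rn}.
  \label{eq:partner}
\end{equation}
Injectivity gives $w\ne v$. By a union bound, at least half of the maps
with $f(i)=v$ use only partners at the other free positions. Keep these
maps and add $i$ to $I$. If $(i,v)$ has $D$ non-partners in $Z$, this
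multiplies $\Psi$ by at least
$\frac{\gamma}{4n}\cdot\frac nR\cdot e^{\gamma D/n}$. Hence
$D\le\Lambda n$, which is (Z1).

\paragraph{Avoiding unwanted collisions.}
Call an assignment \emph{admissible} if it is empty, a single pair of $Z$,
or a pair of $Z$ together with one of its partners. By \eqref{eq:popular}
and \eqref{eq:partner}, an admissible assignment of size $d$ has
probability at least $n^{-d}/(4r^2)$.

Let $\varphi$ and $\psi$ be admissible assignments with the same set of
values. Fix $g\in\cG$ extending $\psi$. For a free position $i$ outside the
domain of $\varphi$ and any recipient $w$, \eqref{eq:spread} gives
\[
  \Pr[f(i)=w\mid\varphi\subseteq f]\le4r^2R^3/n.
\]
There are at most $r^2$ such pairs $(i,w)$ with $w$ in the image of $g$,
and $4r^4R^3=864r^7<n$. Some $f\in\cG$ extending $\varphi$ avoids all of
them. Since $f$ and $g$ are injective and agree on $I$,
\begin{equation}
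  f(i)=g(j)\iff i=j\in I,\ \text{ or }\
  (i,v)\in\varphi\text{ and }(j,v)\in\psi\text{ for some }v.
  \label{eq:glue}
\end{equation}

\paragraph{Every seam lies in $I$.}
Suppose that a seam $i$ is free, and let $a$ be the color of its incoming
arc. Take $f,g$ as in \eqref{eq:glue} with $\varphi=\psi=\varnothing$, and
let $H$ be the digraph \eqref{eq:mix}. Sending $f(j)$ and $g(j)$ to $j$
maps the arcs of $H$ bijectively onto those of $P$. Each cycle of $H$
therefore maps onto a whole cycle of $P$ of the same length. The cycle
through $i$ is missed, because $f(i)$ has no outgoing arc in $H$. A
solution inside $H$ thus has the same cycle lengths as a proper
subcollection of the cycles of $P$. That subcollection is then a solution,
contradicting the minimality of $P$.

It follows that every free position has a color. Suppose that $\varphi$
uses only positions of color $a$, and $\psi$ uses only positions of another
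color. By \eqref{eq:glue}, the digraph \eqref{eq:mix} is a copy of $P$ in
which exactly the positions given equal values by $\varphi$ and $\psi$ are
identified. Mixability now gives (Z2) and (Z3).

\paragraph{The size of $Z$.}
Let $\sigma_in$ be the number of pairs of $Z$ at a free position $i$.
Suppose that $\sum_i\sigma_i\le r/2+\Delta$. The inequality
$\sigma\le\frac12e^{2\sigma-1}$ gives
\[
  \prod_{i\notin I}\sigma_i\le2^{-r}(2e)^{|I|}e^{2\Delta}.
\]
Since $|\cG|\le\prod_{i\notin I}(\sigma_in)$, we obtain
\[
  |\cF|e^{-\gamma r}\le\Psi(\cF,\varnothing)\le\Psi(\cG,I)
  \le n^rR^{-|I|}\prod_{i\notin I}\sigma_i
  \le(n/2)^re^{2\Delta}r^{-|I|}.
\]
As $|I|\ge b(\chi)$, this contradicts \eqref{eq:large}.
\end{proof}

When applying the proposition, we write $T_v:=\{i:(i,v)\in Z\}$.

\section{Guarded Programs}
\label{sec:programs}

For the matching upper bounds we need a circuit version of DRS in which
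forbidden vertices can also be forgotten.

A \emph{program} is an acyclic network with a source, a sink and $N$
transitions, each lying on a source--sink path, or \emph{route}. A
transition tests at most one arc and has at most one instruction,
$\mathsf{take}(v)$ or $\mathsf{skip}(v)$, naming a recipient $v$. All
routes have the same number of takes.

Each path $\omega$ from the source has a \emph{guard set} $B(\omega)$ of
recipients, which may depend on the whole path. It is initially empty. A
transition may delete any vertices from it, but may add only the vertex
that it names. The program has \emph{load} $K$ if $|B(\omega)|$ plus the
number of remaining takes is always at most $K$. A path is \emph{clean} if
its instructions name distinct vertices, and \emph{guarded} if it never
takes a vertex in its current guard set. Let $x^\omega$ be the product of
the variables tested on $\omega$.

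\begin{lemma}[Circuits for guarded programs]
\label{lem:program}
Consider a program of load $K\ge1$ with at most $J$ instructions on each
route, where $J\ge\max\{K,2\}$. There is a circuit $C$ with
$2^KJ^{O(\sqrt K)}N\log n$ gates such that, in every finite absorptive
semiring,
\begin{equation}
  \bigoplus_{\text{clean routes }\omega}x^\omega\ \le\ C(x)\ \le
  \bigoplus_{\text{guarded routes }\omega}x^\omega.
  \label{eq:sandwich}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:circuit}. If the arcs tested on $\omega$
contain a solution, then $x^\omega\le F_{\cM}$ by absorption. So $C$ is
generic for $\cM$ whenever every guarded route contains a solution and
every minimal solution is the monomial of a clean route. We use two
programs, both of size $n^{O(1)}$.

\paragraph{Packings with exactly $p$ arcs.}
The first program lists walks from altruists, in strictly increasing order
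of the altruists, and then lists closed walks. It respects the two caps and
lists $p$ arcs in total. A state records the number of listed arcs, the
last altruist used, and the first vertex, current vertex and length of the
current walk. Each arc $(u,v)$ carries $\mathsf{take}(v)$, and the guard
set consists of all vertices taken so far. The load is $p$. A route is
guarded exactly when it is clean, and exactly when it lists a feasible
packing.

\paragraph{Long cycles.}
The second program lists a closed walk $u_0u_1\cdots u_r$ with $u_r=u_0$
and $k\le r\le\ell$. It skips $u_1,\dots,u_{r-k}$ and takes the last $k$
vertices. While it skips, the guard set consists of the first $k$ vertices
of the loop erasure of the skipped walk, or all of them if there are fewer.
Loop erasure appends each new vertex or truncates the path at an earlier
occurrence of that vertex, so this update is allowed. Afterwards each taken
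vertex is added to the guard set. The load is $2k$, and every solution of
$\LC$ is listed by a clean route.

On a guarded route, the taken vertices form a simple path $Q$ with $k$
vertices. It avoids the first $k$ vertices of the final loop erasure $Q'$.
If $Q'$ is empty or disjoint from $Q$, the two close up to a cycle with at
least $k$ vertices. Otherwise, let $w$ be the first vertex of $Q'$ on $Q$.
At least $k$ vertices precede $w$ on $Q'$. Following $u_0u_1$, then $Q'$ to
$w$, and then $Q$ to $u_0$ again gives a simple cycle with at least $k$
vertices. In both cases the cycle has at most $r\le\ell$ arcs, so the route
contains a solution.

\section{Shortest Long Directed Cycles}
\label{sec:slc}

\begin{theorem}[Shortest Long Directed Cycle]
\label{thm:slc}
For sufficiently large $k$, $n\ge k^8$ and $2k\le\ell\le n$,
\begin{equation}
  4^{\,k-O(k^{5/6}\log k)}\le\mu(\LC)\le\gen(\LC)
  \le4^k\,\ell^{O(\sqrt k)}\,n^{O(1)}.
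\end{equation}
In particular, $\gen(\LC)=4^{k\pm o(k)}$ when $\ell=n=k^8$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:program} for the long-cycle program. For
the lower bound, put
\[
  m:=\lceil k^{1/6}\rceil,\qquad
  h:=\Bigl\lfloor\frac{k-1}{m+2}\Bigr\rfloor,\qquad
  r:=2mh,\qquad \gamma:=\frac1m,\qquad \theta:=k^{2/3}.
\]
Then $(m+2)h<k\le r<2k$, $r=2k-O(k^{5/6})$, and $n>864r^7$. Let $P$ be a
cycle of length $r$, cut into $2m$ \emph{blocks} of $h$ consecutive
positions. With $\Lambda=m\ln(24rm)$, put
\begin{equation}
  \Delta:=2h+6m\theta+48rm^2\Lambda/\theta=O(k^{5/6}\log k).
\end{equation}
For $q=1$, the right side of \eqref{eq:small} is
$4^{k-O(k^{5/6}\log k)}$. Suppose that \eqref{eq:small} holds, and take the
coloring and the set $Z$ from Proposition~\ref{prop:collisions}. We show
that $|Z|\le(r/2+\Delta)n$, a contradiction.

\paragraph{Heavy vertices.}
Call a recipient $v$ \emph{heavy} if $|T_v|>r/2+2h+6m\theta$. The
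\emph{cell} $(D,a)$ is the set of positions of color $a$ in block $D$. It
is \emph{rich} for $v$ if it contains at least $\theta$ positions of $T_v$.
There are $6m$ cells, so the rich cells of a heavy vertex contain more than
$r/2+2h$ positions. They meet more than $m$ blocks. In particular, two
diametrically opposite blocks $D,D'$ both contain a rich cell.

These two cells have the same color $a$. Otherwise (Z2) would let us
identify a position of $D$ with a position of $D'$. The resulting digraph
has just two cycles, each shorter than $(m+1)h<k$, and contains no
solution.

At most $r/2$ positions have color $a$, and $|D\cup D'|=2h$. Hence there is
a third rich cell $(D'',b)$ with $b\ne a$ and $D''\notin\{D,D'\}$. Name the
opposite blocks so that the cyclic order is $D,D'',D'$. Fix one such tuple
$(D,D'',a,b)$ as the \emph{signature} of $v$. There are at most $24m^2$
signatures.

\paragraph{Two collisions.}
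Let $W$ be the set of heavy vertices with a given signature, and suppose
that $|W|>2\Lambda n/\theta$. Among the pairs $(j,v)\in Z$ with $v\in W$
and $j$ in the cell $(D'',b)$, choose one with $j$ as early in $D''$ as
possible. Also choose $i\in T_v$ in the cell $(D,a)$.

Each $w\in W$ has at least $\theta$ pairs $(i',w)\in Z$ with $i'$ in
$(D',a)$. By (Z1), for all but $\Lambda n/\theta$ choices of $w$, one of
these pairs is a partner of $(i,v)$. Likewise, for all but
$\Lambda n/\theta$ choices of $w$, some pair $(j',w)$ with $j'$ in
$(D'',b)$ is a partner of $(j,v)$. Some $w\in W$ has both properties. Since
$j'\ne j$, the choice of $j$ shows that the cyclic order is $i,j,j',i'$.

Identify $i$ with $j$ and $i'$ with $j'$. Write $P[x,y]$ for the segment of
$P$ from $x$ to $y$. The resulting digraph has exactly three cycles:
\begin{equation}
  P[i,j],\qquad P[j',i'],\qquad P[j,j']\cup P[i',i].
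\end{equation}
The first two are shorter than $mh$. The third is shorter than
$h+(m+1)h<k$. This contradicts (Z3).

There are therefore at most $48m^2\Lambda n/\theta$ heavy vertices, each
with $|T_v|\le r$. Summing $|T_v|$ over all recipients gives
$|Z|\le(r/2+\Delta)n$.
\end{proof}

The second stage of Nguyen's long-cycle algorithm selects a path and
deletes it, as in \cite{Zehavi}, and is not a circuit in our sense.
Theorem~\ref{thm:slc} with $\ell=2k$ applies to the task of the first
stage, which searches only the lengths in $[k,2k]$.

\section{Main Result}
\label{sec:main}

For $t\ge2$ and $\ell_c\ge1$, define
\begin{equation}
  \rho:=\max_{1\le L\le\min\{\ell_c,\,t-1\}}L\,\lceil t/L\rceil.
\end{equation}
We have $t\le\rho\le2t-2$, and $\rho=2t-2$ when $\ell_c\ge t-1$.

\begin{theorem}[Kidney Exchange]
\label{thm:main}
Let $t$ be sufficiently large and $n\ge t^8$.
\begin{enumerate}
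\item[(a)] If $\ell_c\ge t-1$, then $\mu(\KE)\ge4^t/1500$.
\item[(b)] If $\ell_p,\ell_c\ge1$, then $\mu(\KE)\ge2^{\rho-O(\sqrt t)}$.
\item[(c)] If $\ell_c\ge1$, then
$\gen(\KE)\le2^{\rho+O(\sqrt t\log(t+\ell_c))}n^{O(1)}$.
\end{enumerate}
\end{theorem}

We first treat cycles and chains separately. The bound for chains is the
counting argument of Jerrum and Snir \cite{JS}, which
Lemma~\ref{lem:decomp} makes available in our models.

\begin{lemma}[Disjoint cycles]
\label{lem:cycles}
Let $2\le L\le\min\{\ell_c,t-1\}$ and $q=\lceil t/L\rceil$. If
$n>864(2t)^7$, then $\mu(\KE)\ge2^{qL-1}3^{-q}e^{-3}$.
\end{lemma}

\begin{proof}
Let $P$ consist of $q\ge2$ cycles of length $L$. It is a minimal solution
with $r=qL<2t$ arcs. If the bound fails, apply
Proposition~\ref{prop:collisions} with $\gamma=1/r$ and $\Delta=0$. Some
$T_v$ has more than $r/2$ positions, so it lies neither in one color class
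nor in one cycle.

Take two positions of $T_v$ with different colors. If they share a cycle,
a position of $T_v$ on another cycle differs in color from one of them.
Either way, $T_v$ has two positions that differ in both color and cycle.
After they are identified, a packing can use at most $q-1$ cycles, and so
has at most $(q-1)L<t$ arcs. This contradicts (Z2).
\end{proof}

\begin{lemma}[Chains]
\label{lem:chains}
If $\ell_p\ge1$ and $n\ge t\ge2$, then $\mu(\KE)$ and $\mu(\KE^=)$ are at
least $2^t/(t+1)^3$.
\end{lemma}

\begin{proof}
Keep only the arcs from $t$ fixed altruists to $t$ fixed recipients. We do
so by setting the other variables to $\zero$, or by deleting the
transitions that test them. The solutions are now the perfect matchings.
Let $P$ be one of them, and let $\Omega$ consist of its $(t!)^2$
embeddings.

Let $\chi$ be balanced, with class sizes $t_1,t_2,t_3$. In a $\chi$-mixable
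family, each set \eqref{eq:mix} is a perfect matching, so $f(E_a)$ and
$g(E_a)$ cover the same vertices. The family thus has at most
$(t_1!\,t_2!\,t_3!)^2$ members. There are $t!/(t_1!\,t_2!\,t_3!)$ colorings
with these sizes, and at most $(t+1)^2$ triples of sizes. Since
$t_a\le t/2$, log-convexity gives
$t_1!\,t_2!\,t_3!\le\lfloor t/2\rfloor!\,\lceil t/2\rceil!$.
Lemma~\ref{lem:decomp} yields the bound
$\binom t{\lfloor t/2\rfloor}/(t+1)^2\ge2^t/(t+1)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), apply Lemma~\ref{lem:cycles} with $L=t-1$ and $q=2$, and note that
$72e^3<1500$.

For (b), let $L$ attain $\rho$. If $L\ge\sqrt t$, then
Lemma~\ref{lem:cycles} applies with $q\le\sqrt t+1$. Otherwise
$\rho<t+\sqrt t$, and Lemma~\ref{lem:chains} suffices.

For (c), we classify the minimal solutions. One that contains a chain has
exactly $t$ arcs, since the last arc of a chain can be removed. Now
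consider one with $q\ge2$ cycles and $r$ arcs, whose shortest cycle has
length $L_0$. Minimality gives
\[
  (q-1)L_0\le r-L_0\le t-1.
\]
We claim that $r\le\rho+\sqrt t$. This is immediate if $L_0\le\sqrt t$.
Otherwise $q-1<\sqrt t$. Put $L:=\lfloor(t-1)/(q-1)\rfloor\ge L_0$. If
$\ell_c\le L$, then $\lceil t/\ell_c\rceil\ge q$ and
$r\le q\ell_c\le\rho$. If $\ell_c>L$, then $\rho\ge qL$ and
$r\le t-1+L\le qL+q-2$. The claim follows.

Take the sum of the circuits from Lemma~\ref{lem:program} for the packing
programs with $t\le p\le\rho+\sqrt t$. The only minimal solutions that can
be missing are single cycles. These require $\ell_c\ge t$, in which case
$\rho=2t-2$. We then add the circuit for the long-cycle program with $k=t$
and $\ell=\ell_c$. The sum is generic for $\KE$ and has the stated size.
\end{proof}

Taking logarithms in part (a) bounds the budget.

\begin{corollary}[Optimal budget]
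Let $t$ be sufficiently large, $n=t^8$ and $\ell_c\ge t-1$. A recurrence
with $N$ transitions that represents $\KE$ has budget
\begin{equation}
  K\ge2t-\log_2N-11.
\end{equation}
In particular, $K\ge2t-O(\log t)$ if $N=n^{O(1)}$.
\end{corollary}

\paragraph{How the base depends on the cap.}
Let $\ell_p\ge1$ and $\ell_c=\lfloor\alpha t\rfloor$ for a fixed
$0<\alpha\le1$, and put $q=\lceil1/\alpha\rceil$. Up to $O(1)$, the maximum
defining $\rho$ is attained either by the largest allowed $L$ or by
$L=\lfloor(t-1)/q\rfloor$. The optimal base for generic circuits is
therefore
\begin{equation}
  2^{\max\{q\alpha,\ 1+1/q\}}.
\end{equation}
It is $2$ for $\ell_c=o(t)$. Some values are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\alpha$ & $[\frac14,\frac5{16}]$ & $[\frac13,\frac49]$ &
$[\frac12,\frac34]$ & $[\frac34,1]$ & $1$\\
\midrule
Optimal base & $2^{5/4}$ & $2^{4/3}$ & $2^{3/2}$ & $4^{\alpha}$ & $4$\\
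\bottomrule
\end{tabular}
\end{center}

\subsection{Exact-cardinality weighted optimization}

Packings with exactly $t$ arcs cannot overshoot the target, and here the
base $4$ of \cite{Nguyen} can be lowered. The packing program orders the
altruists instead of inserting them. This ordering device is standard for
matching problems; see, for example, \cite{GMPZ}.

\begin{corollary}[Exactly $t$ transplants]
For $\ell_p\ge1$ and $n\ge t\ge2$,
\begin{equation}
  2^t/(t+1)^3\le\mu(\KE^=)\le\gen(\KE^=)
  \le2^{t+O(\sqrt t\log t)}n^{O(1)}.
\end{equation}
For arbitrary caps and word-size nonnegative integer utilities, the maximum
utility of a feasible packing with exactly $t$ transplants can be computed
deterministically in $2^{t+O(\sqrt t\log^2t)}n^{O(1)}$ time.
\end{corollary}

\begin{proof}
The bounds follow from Lemmas~\ref{lem:chains} and~\ref{lem:program}. The
packing program with $p=t$ is also a recurrence of budget $t$, whose tokens
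are the taken vertices. Delete the transitions that test absent arcs. As in
\cite{Nguyen}, replace each utility $w(e)$ by the cost $w_{\max}-w(e)$.
Over the min-plus semiring, DRS with budget $K$ supports union, addition of
a cost, element insertion and the final query in
$2^{K+O(\sqrt K\log^2K)}n^{O(1)}$ time each, including preprocessing
\cite[Section~3]{Ned}. Evaluating the recurrence with $K=t$ takes
polynomially many such operations.
\end{proof}

\section{Conclusion}

Generic circuits, and recurrences that represent the problem, need base $4$
for Kidney Exchange and for the shortest long directed cycle. The cause is
the presence of minimal solutions nearly twice as large as the target.
When exactly $t$ transplants are required, the base drops to $2$. A smaller
base for the first two problems must come from outside these models, for
example from cancellation or from choices that depend on computed paths.

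We leave open whether the base-$4$ bounds hold for arbitrary monotone
Boolean circuits or $(\min,\max,+)$ circuits. We also do not know whether
long cycles with no upper cap have generic circuits of size
$4^{k+o(k)}n^{O(1)}$ when $n$ is exponential in $k$.

\appendix
\section{Detailed Construction of the Circuits}
\label{app:circuit}

We prove Lemma~\ref{lem:program}. As in \cite{Ned}, tables are indexed by
products of small separating families and are updated one factor at a time.

\paragraph{Labels and intervals.}
A random map $\kappa$ from the recipients to $[J^2]$ is injective on a
fixed set of at most $J$ vertices with probability at least $1/2$. Hence
there is a family of $O(J\log n)$ maps such that each such set is mapped
injectively by one of them. Put $s:=\lceil\sqrt K\rceil$. For every set of
at most $K$ labels, there is a partition of $[J^2]$ into possibly empty
intervals $U_1,\dots,U_s$, each containing at most $s$ of these labels.
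There are $J^{O(s)}$ partitions into $s$ intervals. We build a circuit for
each map and each partition, and take the sum of all these circuits.

\paragraph{Separators.}
A set $S\subseteq U_j$ \emph{separates} $(A,B)$ if $A\subseteq S$ and
$S\cap B=\varnothing$. For $1\le c\le K$, let $\cS_{j,c}$ be a smallest
family that separates all disjoint pairs $A,B\subseteq U_j$ with
$|A|\le s$ and $|A|+|B|=c$. There are at most $(2J^2)^c$ such pairs, and a
random set separates each with probability $2^{-c}$. Thus
$|\cS_{j,c}|\le2^cJ^{O(1)}$. The family of all sets of size at most $s$
also works, so $|\cS_{j,c}|\le J^{O(s)}$.

Put $\cS_{j,0}:=\{U_j\}$ and $\cS_j:=\bigcup_c\cS_{j,c}$. The \emph{price}
of a member of $\cS_j$ is the least $c$ for which it lies in $\cS_{j,c}$.
A \emph{table} is indexed by tuples
$S=(S_1,\dots,S_s)\in\prod_j\cS_j$. In every table, the entries of total
price greater than $K+1$ are the constant $\one$. The formulas below define
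the other entries, of which there are at most
$(K+1)^s2^{K+1}J^{O(s)}=2^KJ^{O(s)}$.

\paragraph{The tables.}
We define a table $G_{z,d}$ for each state $z$ and each vector of quotas
$d\in\{0,\dots,s\}^s$. At the sink, all entries are $\one$.

Consider a transition $\tau$ from $z$ to $z'$. Let $Y=\{\kappa(v)\}$ if
$\tau$ names $v$, and let $Y=\varnothing$ if it has no instruction. If
$\tau$ takes $v$ and $\kappa(v)\in U_j$, call $\tau$ \emph{enabled} when
$\kappa(v)\in S_j$ and $d_j\ge1$, and obtain $d'$ by decreasing $d_j$ by
one. Every other transition is enabled and has $d'=d$. Define operators on
tables by
\begin{equation}
  (\mathsf R_jG)[S]:=
  \bigoplus_{\substack{A\subseteq S_j\setminus Y\\|A|\le d'_j}}\
  \bigwedge_{\substack{S'\in\cS_j\\A\subseteq S'}}
  G[S_1,\dots,S_{j-1},S',S_{j+1},\dots,S_s].
\end{equation}
These operators depend on $\tau$ and $d'$. Set
\begin{equation}
  G_{z,d}[S]:=\bigoplus_{\text{enabled }\tau:\,z\to z'}
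  x^\tau\otimes(\mathsf R_1\cdots\mathsf R_sG_{z',d'})[S].
  \label{eq:table}
\end{equation}
The output is the sum of $G_{\mathrm{source},d}[U_1,\dots,U_s]$ over all
$d$ whose entries add up to the number of takes on a route. Each entry of
$\mathsf R_jG$ costs $J^{O(s)}$ gates, and there are $(s+1)^s=J^{O(s)}$
quota vectors. The size is therefore as claimed.

\paragraph{Clean routes are included.}
Fix a clean route. Choose $\kappa$ injective on its named vertices, and
choose a partition with at most $s$ taken labels in each interval. For a
suffix $\eta$ starting at $z$, let $A_j$ be the set of labels in $U_j$
taken on $\eta$, and let $d_j=|A_j|$. We claim that
\[
  G_{z,d}[S]\ge x^\eta\qquad\text{whenever }A_j\subseteq S_j
  \text{ for all }j.
\]
This holds at the sink and for all constant entries. Suppose that it holds
for $\eta$, and prepend the preceding transition $\tau$. Since the route is
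clean, $Y$ is disjoint from every $A_j$. The term $A=A_j$ then shows that
each $\mathsf R_j$ preserves the displayed property. If $S$ also contains
the label taken by $\tau$, if any, then $\tau$ is enabled, and
\eqref{eq:table} proves the claim for $\tau\eta$. At the source we obtain
the first inequality of \eqref{eq:sandwich}.

\paragraph{Only guarded routes contribute.}
Let $\Phi$ be the right side of \eqref{eq:sandwich}, and fix any map and
partition. Let $\omega$ be a guarded path from the source to $z$, and let
the entries of $d$ add up to the number of remaining takes. Put
$B_j:=\kappa(B(\omega))\cap U_j$. Say that $S$ \emph{fits} $(\omega,d)$ if
each $S_j$ is disjoint from $B_j$ and has price at most $d_j+|B_j|$. By the
bound on the load, such a tuple has total price at most $K$. We claim that
\begin{equation}
  x^\omega\otimes G_{z,d}[S]\le\Phi
  \qquad\text{whenever $S$ fits $(\omega,d)$.}
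  \label{eq:fit}
\end{equation}
We use backward induction on $z$. At the sink, $\omega$ is a guarded route.

Otherwise, consider an enabled transition $\tau$ in \eqref{eq:table}. If it
takes $v$, then $\kappa(v)$ lies in some $S_j$, so $v\notin B(\omega)$.
Thus $\omega\tau$ is guarded. Its label sets satisfy
$B'_j\subseteq B_j\cup(Y\cap U_j)$.

Expand $\mathsf R_1,\dots,\mathsf R_s$ in this order. Each set $A$ in the
sum for $\mathsf R_j$ is disjoint from $B'_j$. Bound the corresponding meet
from above by a single argument, choosing $S'$ that separates $(A,B'_j)$
and has price at most $d'_j+|B'_j|$. In every intermediate tuple,
coordinate $j$ has price at most $d_j+|B_j|+|Y\cap U_j|$. The total price
is thus at most $K+1$, so the defining formulas apply throughout. Every
final tuple fits $(\omega\tau,d')$. Distributivity and the induction
hypothesis give \eqref{eq:fit}.

Finally, $(U_1,\dots,U_s)$ fits the empty path for each quota vector in the
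output sum. This gives the second inequality of \eqref{eq:sandwich}. \qed

\end{document}
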